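\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{rmk}{Remark}
\newtheorem{prb}{Problem}
\newtheorem{trm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\unit}{\mathbb{U}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}

\title{Spacecraft Attitude Control with Arbitrary Cone Constraints: A Reference Governor with Sharp Worst-Case Slew Time Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a reference governor for an undisturbed, fully actuated rigid spacecraft with known inertia, bounded torque, and $l$ fixed pointing cones. The cones may overlap and may refer to different celestial objects. From any admissible attitude at rest, the closed loop reaches in finite time every target that can be reached at all. If $d$ is the length of the shortest admissible path, the slew takes time $O(l^{1/4}\sqrt d)$ for disjoint cones, $O(l^{1/2}\sqrt d)$ for overlapping cones with a common heading, and $O(l^{1+\epsilon}\sqrt d)$ in general, for any $\epsilon>0$. The constants do not depend on apertures or clearances. In the worst case, no controller can improve the exponents $1/4$, $1/2$, and $1$. The route followed by the governor is in closed form in the first case, comes from a shortest path on the sphere in the second, and is given by an existence proof in the third.
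\end{abstract}

\section{Introduction}
A slewing spacecraft has to keep its optical instruments away from the Sun, the Earth, and the Moon, and may also have to keep an antenna directed at a ground station. These requirements leave a nonconvex set of attitudes with possibly very narrow passages. With limited torque, one needs to know both whether a controller will reach its target and how long it will take.

Planning methods connect the two attitudes through a graph of cells \cite{tan} or invariant sets \cite{danielson}, or by geometric constructions around the cones \cite{hablani}. Trajectory optimization computes fast slews numerically for a given geometry \cite{melton}. Kinodynamic planning for a point mass has approximation guarantees relative to trajectories that keep a safety margin \cite{donald}.

Feedback methods encode the constraints in a potential or a vector field. Almost global stabilization on spheres is known for separated conic constraints \cite{berkane} and, with second-order dynamics, for separated star-shaped constraints \cite{sawant}. In the latter work the input bound depends on the initial state. A fixed-time sliding mode design with several pointing constraints is given in \cite{barman}.

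The closest work is the Explicit Reference Governor (ERG) of Nicotra, Liao-McPherson, Burlion, and Kolmanovsky \cite{source}. Their main theorem states constraint satisfaction and asymptotic convergence under torque saturation. It requires a single undesired heading, cones separated by a positive margin, and a target that keeps this margin, and it gives no bound on the slew time. For one pointing constraint, later ERGs operate directly on $\SO$ \cite{nakano23}, dispense with rate measurements \cite{dang}, or converge exponentially from almost all admissible attitudes \cite{nakano26}. These governors confine the spacecraft to a Lyapunov level set centered at a resting reference, which slows them down in narrow passages (see Section~\ref{sec:example}).

This paper keeps the two-layer architecture of \cite{source} and strengthens its main theorem in three ways: (i) the assumptions on separation, on the heading, and on the target margin are removed; (ii) convergence takes finite time, with a bound that depends on the geometry only through the number of cones and the path length; (iii) the exponent of the number of cones is shown to be optimal in three classes of constraints, the first of which contains the setting of \cite{source}. To our knowledge, these upper and lower bounds are new. In exchange, the control law uses model-based feedforward and the governor stores a route. The tracking law and the separation of path from timing \cite{kant} are classical. The contribution lies in the routes and in the lower bounds.

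\section{Preliminaries}\label{sec:prelim}
Let $\unit^n$ be the set of unit vectors of $\real^n$, let $\angle(x,y)\in[0,\pi]$ be the angle between two vectors, and let $\hat xy=x\times y$. Matrix norms are spectral norms. The distance $D(P,Q)\in[0,\pi]$ between $P,Q\in\SO$ is the rotation angle of $P^TQ$, and $B(P,t)$ is the closed ball of radius $t$. The map $k\mapsto\exp\hat k$ is $1$-Lipschitz, and it is bi-Lipschitz on $\|k\|\le0.9\pi$. Balls of radius $t\le\pi$ have volume comparable to $t^3$.

Two attitudes have quaternions in $\unit^4$ at Euclidean distance $2\sin(D/4)\le D/2$. The body velocity $\Omega=2\,\mathrm{Im}(q^*q')$ of a quaternion curve $q(s)$ satisfies
\begin{equation}\label{eq:quat}
\|\Omega\|=2\|q'\|,\qquad\|\Omega'\|\le2\|q''\|.
\end{equation}
If $\exp\hat\xi$ has body velocity $\Omega$ and $\|\xi\|\le1$, then
\begin{equation}\label{eq:log}
\dot\xi=\Lambda(\xi)\Omega,\quad\xi^T\Lambda(\xi)=\xi^T,\quad\|\Lambda(\xi)-I\|\le\|\xi\|,
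\end{equation}
where $\Lambda$ is the kinematic matrix of the rotation vector \cite{shuster}. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

A semialgebraic set has \emph{complexity} at most $b$ if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. We use three published results.
\begin{enumerate}[(F1)]
\item For every $\epsilon>0$, a connected component of the complement of $l$ algebraic surfaces of bounded degree in general position in $\real^3$ can be decomposed into at most $C_\epsilon l^{2+\epsilon}$ cells of bounded complexity \cite{schwarzkopf}.
\item A set of complexity at most $b$ in $\real^4$ is a union of at most $C_b$ \emph{quasi-convex} pieces: any two points $x,y$ of a piece are joined within it by a path of length at most $C_b\|x-y\|$. This is the decomposition with parameters of \cite{kurdyka}.
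\item A set of complexity at most $b$ in the unit ball of $\real^4$ is the union of the images of at most $C_b$ maps of class $C^2$, defined on cubes $(0,1)^j$, $0\le j\le4$, whose first and second derivatives are bounded by $C_b$. This is the Yomdin--Gromov lemma \cite{gromov,burguet}.
\end{enumerate}
For compact sets, the pieces in (F2) may be taken closed, by the Arzel\`a--Ascoli theorem. Likewise, the maps in (F3) extend to the closed cubes with Lipschitz first derivatives.

\section{Modeling and Problem Statement}
The attitude $R\in\SO$ and the body rate $\omega\in\real^3$ obey
\begin{equation}\label{eq:sys}
\dot R=R\hat\omega,\qquad J\dot\omega=-\hat\omega J\omega+\tau,
\end{equation}
where the inertia matrix $J$ has smallest eigenvalue $\lambda>0$.

\textbf{Actuator Saturation}: For a vector $\tau_{\max}$ with positive entries, we require componentwise that
\begin{equation}\label{eq:sat}
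-\tau_{\max}\le\tau\le\tau_{\max}.
\end{equation}
Put $\tau_0=\min_j\tau_{\max,j}$, $a=\tau_0/\|J\|$, and $\bar a=\|\tau_{\max}\|/\lambda$.

\textbf{Cone Constraints}: For inertial headings $h_i\in\unit^3$, body-fixed sensor axes $e_i\in\unit^3$, and apertures $\psi_i\in(0,\pi)$, we require
\begin{equation}\label{eq:cone}
h_i^TRe_i\le\cos\psi_i,\qquad i\in\{1,\dots,l\}.
\end{equation}
An inclusion cone $\angle(h,Re)\le\psi$ corresponds to the triple $(h,-e,\pi-\psi)$. Let $\Ob_i$ be the open set of attitudes that violate constraint $i$, and let $\F$ be the compact set of admissible attitudes. The clearance
\[
\theta(R)=\min_i\{\angle(h_i,Re_i)-\psi_i\}
\]
is $1$-Lipschitz, and $\F=\{\theta\ge0\}$. We distinguish three classes.
\begin{itemize}
\item \emph{Class I (disjoint cones):} for all $i\ne j$,
\begin{equation}\label{eq:disjoint}
|\angle(h_i,h_j)-\angle(e_i,e_j)|\ge\psi_i+\psi_j.
\end{equation}
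\item \emph{Class II (common heading or sensor):} all $h_i$ are equal, or all $e_i$ are equal. Overlaps are unrestricted.
\item \emph{Class III:} arbitrary cones.
\end{itemize}
The setting of \cite{source} is the part of Class I in which, for some $\zeta>0$,
\begin{equation}\label{eq:old}
h_i=h_j,\quad\angle(e_i,e_j)>\psi_i+\psi_j+2\zeta,\quad\forall i\neq j,
\end{equation}
and the target satisfies $\theta(r)\ge\zeta$.

Let $d(P,Q)\ge D(P,Q)$ be the length of a shortest path in $\F$ from $P$ to $Q$, or $\infty$ if there is none. By (F2), the quaternions of $\F$ form a finite union of compact quasi-convex sets. Hence $d(P,Q)<\infty$ exactly when $P,Q$ lie in the same connected component of $\F$. A quaternion close to that of $Q$ belongs only to pieces that contain the latter, so
\begin{equation}\label{eq:cont}
d(P,Q)\to0\quad\text{as }P\to Q\text{ in }\F.
\end{equation}

\subsection{Problem Statement}
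\begin{prb}
Design a controller for \eqref{eq:sys} that, from suitable initial states including every admissible attitude at rest:
\begin{enumerate}[1.]
\item enforces \eqref{eq:sat}--\eqref{eq:cone} under any reference signal $r(t)$;
\item brings the state to $(r,0)$ in finite time for each constant $r$ with $d(R(0),r)<\infty$;
\item has a slew time bound that is independent of clearances and has the smallest possible exponent of $l$.
\end{enumerate}
\end{prb}

\section{Control Layer}
The control layer tracks an auxiliary reference $v(t)\in\SO$ with $\dot v=v\hat\nu$. It is chosen so that moving $v$ never increases the Lyapunov function. Define
\[
E=v^TR=\exp\hat\xi,\quad\mu=E^T\nu,\quad\tilde\omega=\omega-\mu,
\]
with $\|\xi\|=D(v,R)$. For gains $k_P,k_D>0$, let
\begin{equation}\label{eq:law}
\tau=JE^T\dot\nu+\hat\mu J\mu-k_P\frac{\xi}{\|\xi\|^{2/3}}-k_D\frac{\tilde\omega}{\|\tilde\omega\|^{1/2}},
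\end{equation}
where both fractions are extended continuously by zero. This combines the feedforward of \cite{wen} with fractional-power feedback as in \cite{bhat}. All statements below hold for every Carath\'eodory solution. Define
\begin{align*}
V&=\tfrac34k_P\|\xi\|^{4/3}+\tfrac12\tilde\omega^TJ\tilde\omega,\\
\Gamma_a&=\min\left\{\tfrac34k_P,\ \tfrac34k_P\left(\tfrac{\tau_0}{4k_P}\right)^4,\ \tfrac\lambda2\left(\tfrac{\tau_0}{4k_D}\right)^4\right\}.
\end{align*}

\begin{prp}\label{prp:control}
Let $V(0)\le\Gamma_a$, and let $\nu$ be Lipschitz with
\begin{equation}\label{eq:budget}
\|\dot\nu\|+\|\nu\|^2\le a/2\quad\text{a.e.}
\end{equation}
Then \eqref{eq:law} satisfies \eqref{eq:sat}, $V$ is nonincreasing, and $V(t)=0$ for $t\ge C_0V(0)^{1/4}$, where $C_0$ depends only on $J,\tau_0,k_P,k_D$.
\end{prp}
\begin{proof}
Constants in this proof may depend on $J,\tau_0,k_P,k_D$. Since $\dot\mu=E^T\dot\nu-\tilde\omega\times\mu$, the vector $J\dot{\tilde\omega}$ equals the last two terms of \eqref{eq:law} plus
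\[
G=-\tilde\omega\times J\omega-\mu\times J\tilde\omega+J(\tilde\omega\times\mu).
\]
We have $\tilde\omega^TG=0$, and $E$ has body velocity $\tilde\omega$. Thus \eqref{eq:log} gives $\dot V=-k_D\|\tilde\omega\|^{3/2}$. It follows that $V\le\Gamma_a$ for all time, so $\|\xi\|\le1$ and each feedback term has norm at most $\tau_0/4$. The feedforward has norm at most $\tau_0/2$ by \eqref{eq:budget}. This proves \eqref{eq:sat}.

Let $z=\xi^TJ\tilde\omega$, so that $|z|\le CV^{5/4}$. From $\|G\|\le C\|\tilde\omega\|$, the boundedness of $\tilde\omega$, and Young's inequality,
\begin{align*}
\dot z&\le C\|\tilde\omega\|^2+C\|\xi\|\|\tilde\omega\|^{1/2}-k_P\|\xi\|^{4/3}\\
&\le C\|\tilde\omega\|^2-\tfrac12k_P\|\xi\|^{4/3}.
\end{align*}
Also $\frac{d}{dt}V^{5/4}\le-c\|\tilde\omega\|^2$. For small $\eta>0$, the function $Y=V^{5/4}+\eta z$ is therefore comparable to $V^{5/4}$ and satisfies $\dot Y\le-cY^{4/5}$. It vanishes after a time at most $CY(0)^{1/5}$.
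\end{proof}

\section{Navigation Layer}
The navigation layer moves $v$ inside $\F$ subject to \eqref{eq:budget}. An \emph{arc} is a curve $\gamma:[0,1]\to\F$ with $\gamma'=\gamma\hat\Omega$ and $\Omega$ Lipschitz. Its \emph{size} is
\[
\sigma=\operatorname*{ess\,sup}\left(\|\Omega\|+\|\Omega\|^2+\|\Omega'\|\right),
\]
which is at least its length. Constant arcs are discarded. To \emph{execute} an arc is to set $v=\gamma(s(t))$, where $s$ starts from rest at $0$ and
\[
\ddot s=\frac{a}{2\sigma}\ \text{ for }s<\tfrac12,\qquad\ddot s=-\frac{a}{2\sigma}\ \text{ for }s>\tfrac12.
\]
Then $s$ comes to rest at $1$ after the time $\sqrt{8\sigma/a}$. Since $\nu=\Omega\dot s$, $\dot\nu=\Omega\ddot s+\Omega'\dot s^2$, and $\dot s^2\le a/(2\sigma)$, condition \eqref{eq:budget} holds.

A \emph{route} is a sequence of $N$ arcs, each starting where the previous one ends. Its total size is $L=\sum_k\sigma_k$ and its \emph{cost} is $S=\sum_k\sqrt{\sigma_k}$. Executing it takes the time
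\begin{equation}\label{eq:time}
\sqrt{8/a}\;S\le\sqrt{8NL/a}.
\end{equation}

\subsection{Dynamic Safety Margin}\label{ssec:dsm}
For $\delta\ge0$, define
\[
\Delta(\delta)=\min\{\Gamma_a,\tfrac34k_P\delta^{4/3}\}-V.
\]
Then $\Delta(\delta)\ge0$ implies $D(v,R)\le\delta$. To each arc attach a number $\delta_\gamma\in[0,\min_s\theta(\gamma(s))]$. The choice $\delta_\gamma=0$ is always allowed.

The governor starts with $\nu(0)=0$, stored target $v(0)$, and an empty list of arcs. Fix a period $t_s>0$. Whenever no arc is being executed, it acts as follows.
\begin{enumerate}[1.]
\item If $t=0$, or if at least $t_s$ has elapsed since the last reading, read $r(t)$. If this value differs from the stored target and $d(v,r)<\infty$, store it and replace the list by the route from $v$ to $r$ given in Section~\ref{ssec:routes}.
\item If the list has a first arc $\gamma$ and $\Delta(\delta_\gamma)\ge0$, remove $\gamma$ from the list and execute it to its end. Otherwise hold $v$ constant.
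\end{enumerate}
A bounded time interval contains finitely many readings, and hence finitely many switches.

\begin{rmk}
With $\delta_\gamma=0$ the governor waits for zero tracking error. To tolerate an error, one can compute the routes for the apertures $\psi_i+\delta$ and take $\delta_\gamma=\delta$. The route bounds below then apply to the enlarged cones, with constants that do not depend on $\delta$.
\end{rmk}

\subsection{Navigation Routes}\label{ssec:routes}
It remains to find routes of small cost between distinct $v,r\in\F$.\medskip

\noindent\textbf{Disjoint Cones}: The left side of \eqref{eq:disjoint} is at most $\angle(h_i,Re_i)+\angle(h_j,Re_j)$ for any $R$. Thus in Class I the sets $\Ob_i$ are disjoint and their boundaries lie in $\F$. Changes of the inertial and body frames preserve distances and sizes. In frames where $h_i=e_i=[0~0~1]^T$, the boundary $\partial\Ob_i$ consists of the quaternions
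\begin{equation}\label{eq:torus}
q=[\alpha_1\cos\phi_1,\ \alpha_2\cos\phi_2,\ \alpha_2\sin\phi_2,\ \alpha_1\sin\phi_1]^T,
\end{equation}
with $\alpha_1=\cos\frac{\psi_i}2$ and $\alpha_2=\sin\frac{\psi_i}2$. For $P,Q\in\partial\Ob_i$, choose quaternions at distance at most $D(P,Q)/2$. The \emph{detour} from $P$ to $Q$ interpolates their phases linearly, with increments $\chi_1,\chi_2\in[-\pi,\pi]$.

\begin{lem}\label{lem:detour}
The detour has size at most $15D(P,Q)$.
\end{lem}
\begin{proof}
Write $D=D(P,Q)$. Since $|\chi_j|\le\pi|\sin(\chi_j/2)|$,
\[
\|q'\|^2=\sum_j\alpha_j^2\chi_j^2\le\frac{\pi^2}4\sum_j4\alpha_j^2\sin^2\frac{\chi_j}2\le\frac{\pi^2D^2}{16}.
\]
Moreover $\|q''\|\le\pi\|q'\|$. By \eqref{eq:quat}, the size is at most $\frac\pi2D(1+\frac{\pi^2}2+\pi)\le15D$.
\end{proof}

Given a via point $z\in\SO$, which need not be admissible, join $v$ to $z$ and $z$ to $r$ by minimizing geodesics, called \emph{legs}. Replace each maximal portion of this path inside some $\Ob_i$ by the detour between its endpoints, in the spirit of the boundary following of \cite{lumelsky}. The remaining geodesic segments are the other arcs of the route. Along a leg with arc length $t$, the function $h_i^TRe_i$ is an affine combination of $\cos t$ and $\sin t$. Each cone therefore gives at most two entry or exit points per leg, and these are available in closed form.

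The choice $z=v$ may meet all $l$ cones. We therefore take $n=\lceil\sqrt l\,\rceil$ and select the cheapest route over the $n^3$ via points
\begin{equation}\label{eq:grid}
z=v\exp\left(\frac{D(v,r)}{2n}\,\hat k\right),\quad k\in\{0,\dots,n-1\}^3.
\end{equation}

\begin{prp}\label{prp:I}
In Class I the set $\F$ is connected. With $D=D(v,r)$, the selected route satisfies $L\le45D$ and
\[
S\le\min\left\{\sqrt{15(2l+1)},\ Cl^{1/4}\right\}\sqrt D.
\]
\end{prp}
\begin{proof}See Appendix~\ref{app:I}.\end{proof}

\noindent\textbf{Common Heading}: If all $h_i=h$, the constraints involve only $x=R^Th\in\unit^3$. The route is obtained by turning a shortest admissible path for $x$ into circular arcs, lifting them to $\SO$, and finishing with a rotation about $h$.

\begin{prp}\label{prp:II}
In Class II, if $d(v,r)<\infty$, there is a route from $v$ to $r$ with $N\le42l$ and $L\le23\,d(v,r)$.
\end{prp}
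\begin{proof}See Appendix~\ref{app:II}.\end{proof}

\noindent\textbf{Arbitrary Cones}: In general $\F$ is a three-dimensional set that may have cusps and passages of zero width. The following result is an existence statement and gives no formula for the arcs.

\begin{prp}\label{prp:III}
In Class III, if $d(v,r)<\infty$, then for each $\epsilon>0$ there is a route from $v$ to $r$ with $N\le C_\epsilon l^{2+\epsilon}$ and $L\le C\,d(v,r)$.
\end{prp}
\begin{proof}See Appendix~\ref{app:III}.\end{proof}

\section{Main Result}
Let $T^*(R_0,r)$ be the infimum of the durations of all motions of \eqref{eq:sys} from $(R_0,0)$ to $(r,0)$ that satisfy \eqref{eq:sat}--\eqref{eq:cone}.

\begin{trm}\label{trm:main}
Consider system \eqref{eq:sys} with constraints \eqref{eq:sat}--\eqref{eq:cone}, control law \eqref{eq:law}, and the governor of Section~\ref{ssec:dsm}, using the routes for the class at hand. Let the initial state and $v(0)\in\F$ satisfy $\Delta(\theta(v(0)))\ge0$ at $t=0$. Then:
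\begin{enumerate}[1.]
\item The constraints hold at all times, whatever the signal $r(t)$.
\item If $r(t)$ is eventually equal to a constant $r$ in the connected component of $\F$ containing $R(0)$, the state equals $(r,0)$ after a finite time. No other target is reachable by an admissible motion. For $r(t)\equiv r$, the point $(R,\omega,v)=(r,0,r)$ is Lyapunov stable relative to the allowed initial conditions.
\item If $\omega(0)=0$, $v(0)=R(0)$, $r(t)\equiv r$, and $d=d(R(0),r)<\infty$, the arrival time satisfies
\begin{equation}\label{eq:main}
T\le\sqrt{\frac da}\cdot\begin{cases}
\min\{Cl^{1/4},\,11\sqrt{2l+1}\}&\text{in Class I},\\
88\,l^{1/2}&\text{in Class II},\\
C_\epsilon\,l^{1+\epsilon}&\text{in Class III},
\end{cases}
\end{equation}
where $C$ is absolute and $C_\epsilon$ depends only on $\epsilon>0$. For the other allowed initial conditions, the bound holds with $d=d(v(0),r)$ after adding $C_0V(0)^{1/4}$.
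\item There is $c>0$, depending only on $J$ and $\tau_{\max}$, such that for every $l$ each class contains a family of at most $l$ cones and attitudes $R_0,r$ with $0<d(R_0,r)<\infty$ and
\begin{equation}\label{eq:lower}
T^*(R_0,r)\ge c\,l^{\alpha}\sqrt{d(R_0,r)},
\end{equation}
where $\alpha=\frac14,\frac12,1$ in Classes I, II, III, respectively. The Class I family can be chosen to satisfy \eqref{eq:old} with $\theta(R_0),\theta(r)\ge\zeta$. The Class III family needs only two headings.
\end{enumerate}
\end{trm}
\begin{proof}
\emph{Point 1.} Arcs start and end at rest, so $\nu$ is Lipschitz and satisfies \eqref{eq:budget}. Proposition~\ref{prp:control} gives \eqref{eq:sat} and shows that $V$ never increases. Before the first arc, $D(v,R)\le\theta(v(0))=\theta(v)$. From the start of an arc $\gamma$ until the start of the next one, if any, $D(v,R)\le\delta_\gamma\le\theta(v)$. Since $\theta$ is $1$-Lipschitz, $\theta(R)\ge0$ throughout.

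\emph{Point 2.} The ball $B(v(0),\theta(v(0)))\subset\F$ contains $R(0)$, so $v$ remains in the component of $R(0)$. The final value of $r$ is eventually read. The list then holds finitely many arcs leading to $r$. After the time $C_0V(0)^{1/4}$ we have $V=0$, so no arc is delayed and $(R,\omega)=(v,\nu)$. This gives arrival in finite time. A continuous admissible motion cannot leave its component. Finally, for $r(t)\equiv r$ the route has $L\le C\,d(v(0),r)$, and at all times
\[
D(v,r)\le L,\qquad\|\nu\|^2\le aL/2,\qquad V\le V(0).
\]
Stability follows from \eqref{eq:cont}.

\emph{Point 3.} Waiting can occur only before the time $C_0V(0)^{1/4}$, which is zero if $\omega(0)=0$ and $v(0)=R(0)$. Combine \eqref{eq:time} with Propositions~\ref{prp:I}--\ref{prp:III}.

\emph{Point 4} is proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{cor}
For rest-to-rest slews with $v(0)=R(0)\ne r$, the ratio $T/T^*$ is at most $\frac12\sqrt{\bar a/a}$ times the factor following the brace in \eqref{eq:main}. For a given spacecraft and a given $l$, it is thus bounded over all cone geometries and all reachable targets.
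\end{cor}
\begin{proof}
The inertial momentum $RJ\omega$ has derivative $R\tau$. A rest-to-rest motion of duration $T'$ therefore has $\|\omega(t)\|\le\bar a\min\{t,T'-t\}$. Integrating gives $T^*\ge2\sqrt{d/\bar a}$.
\end{proof}

\begin{rmk}
The hypothesis on the initial state in \cite{source} serves to ensure that a proportional-derivative law with a frozen reference $v(0)$, $\theta(v(0))>0$, converges without violating the constraints. Any law with this property achieves $\Delta(\theta(v(0)))\ge0$ in finite time. Running it until then extends Point 1 and finite-time arrival to all such initial states.
\end{rmk}

\begin{rmk}
Point 4 concerns the worst case of $T^*/\sqrt d$, and its examples use small apertures and short slews. It does not assert that the ratio in the corollary is optimal.
\end{rmk}

\section{Analytical Example}\label{sec:example}
This example compares Theorem~\ref{trm:main} with level-set governors. Take one heading $h$ and two sensors $e_2=-e_1$ with $\psi_1=\psi_2=\frac\pi2-w$, where $0<w\le\lambda/(8\|J\|)$. Then $\theta\le w$ everywhere. Let $R_0e_1\perp h$ and $r=\exp(2\hat h)R_0$. The assumptions of \cite{source} hold for any $\zeta<w$. The via point $z=v$ yields a single arc of size $6$, so
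\[
T\le\sqrt{48/a}\qquad\text{for every }w.
\]

Now consider any governor with the following property, which the safety margin of \cite{source} is designed to enforce: freezing $v$ at any instant produces a motion that satisfies \eqref{eq:sat} and stays in $B(v,\theta(v))$. Let such a motion start with speed $u=\|\omega(0)\|$. Since $\|R(t)-R(0)\|\le2w$, the momentum balance gives
\[
\|\omega(t)-\omega(0)\|\le\bar at+2wu\|J\|/\lambda\le u/2
\]
for $t\le u/(4\bar a)$. By \eqref{eq:log}, the component of $\dot\xi$ along $\omega(0)$ is then at least $u/2-3wu/2\ge u/4$. As $\|\xi\|\le w$, it follows that $u^2/(16\bar a)\le2w$.

Such a governor thus keeps $\|\omega\|\le\sqrt{32\bar aw}$ for every choice of gains. It needs at least the time $(32\bar aw)^{-1/2}$ to come within one radian of $r$, and this diverges as $w\to0$.

\section{Conclusions}
A two-layer governor can steer a torque-limited spacecraft to every reachable attitude without separation or margin assumptions. The worst-case slew time per square root of path length grows with the number of cones with exponent $1/4$ for disjoint cones, $1/2$ for a common heading, and $1$ once overlapping cones refer to two or more headings. Removing the $\epsilon$ in Class III, computing its routes efficiently, and treating disturbances are left open.

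\appendices
\section{Proof of Proposition~\ref{prp:I}}\label{app:I}
A geodesic segment of length $t\le\pi$ has size $t+t^2\le15t$. With Lemma~\ref{lem:detour}, every arc has size at most $15$ times the length of the portion of the legs that it represents. Each via point is within $D$ of $v$ and within $2D$ of $r$. Hence $L\le45D$, and $\F$ is connected. For $z=v$ we have $N\le2l+1$ and $L\le15D$, which gives the first bound on $S$.

For the second bound we combine packing with averaging, as is done for geometric separators \cite{miller}. Write $\mathbb E$ for the average over the points \eqref{eq:grid}. Their mutual distances are at least $cD/n$. Fix $p\in\{v,r\}$ and parametrize the leg between $p$ and $z$ by arc length from $p$. Its length is at most $D_0=\min\{2D,\pi\}$. For $t\in(0,D_0]$, let $\mathcal I$ be the set of indices for which $\overline{\Ob}_i$ meets $B(p,t)$, and put $m_i=\min\{\psi_i,t\}$.

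\emph{Step 1: packing.} The set $Z_i=\{R\mid Re_i=h_i\}$ is isometric to a circle of length $2\pi$, and $D(R,Z_i)=\angle(h_i,Re_i)$. Take a point of $\overline{\Ob}_i\cap B(p,t)$ and move it toward $Z_i$ by $m_i/2$, stopping if it reaches $Z_i$. The open ball of radius $m_i/2$ about the new point lies in $\Ob_i$. Its left translates by $\exp(jm_i\hat h_i)$, for integers $0\le j\le t/m_i$, are disjoint and lie in $\Ob_i\cap B(p,3t)$. This set therefore has volume at least $ctm_i^2$. Since the $\Ob_i$ are disjoint, $\sum_{\mathcal I}m_i^2\le Ct^2$, and hence
\begin{equation}\label{eq:pack}
\sum_{i\in\mathcal I}m_i\le Ct\sqrt l.
\end{equation}

\emph{Step 2: legs that meet one cone.} Let $i\in\mathcal I$ and $\rho=m_i/t+1/n\le2$. The set $\overline{\Ob}_i\cap B(p,t)$ is covered by at most $C/\rho$ balls of radius $2\rho t$. Indeed, one ball suffices if $\psi_i\ge t$. Otherwise the set lies within $\psi_i\le\rho t$ of $Z_i\cap B(p,2t)$, which is contained in an interval of $Z_i$ of length at most $8t$.

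Suppose two legs, with unit directions $u,u'$, meet one of these balls at parameters in $(t/2,t]$. Comparing the vector parts of the quaternions relative to $p$ gives $\sin(t/4)\|u\times u'\|\le2\rho t$. Thus $u'$ is within $C\rho$ of $\pm u$. All via points with such legs therefore lie within $C\rho D$ of the segment $\{p\exp(s\hat u)\mid|s|\le D_0\}$. This neighborhood has volume at most $C\rho^2D^3$. Since the via points are $cD/n$-separated and $\rho\ge1/n$, there are at most $C\rho^2n^3$ of them.

Summing over the balls, the fraction of legs that meet $\overline{\Ob}_i$ at a parameter in $(t/2,t]$ is at most $C(m_i/t+1/n)$. Each cone gives at most two entry or exit points per leg. By \eqref{eq:pack}, the average number of such points in $(t/2,t]$ is at most $C\sqrt l$.

\emph{Step 3: summation.} Let $0=t_0<\dots<t_K$ be the endpoints of a leg together with its entry and exit points. Applying Step 2 with $t=2^{-j}D_0$ yields
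\[
\mathbb E\sum_k\sqrt{t_k}\le\sqrt{D_0}+C\sqrt l\sum_{j\ge0}\sqrt{2^{-j}D_0}\le C\sqrt{lD}.
\]
By the Cauchy--Schwarz inequality, with sums over $k\ge1$,
\begin{align*}
\Big(\sum_k\sqrt{t_k-t_{k-1}}\Big)^2&\le\sum_k\frac{t_k-t_{k-1}}{\sqrt{t_k}}\,\sum_k\sqrt{t_k}\\
&\le2\sqrt{D_0}\sum_k\sqrt{t_k}.
\end{align*}
Hence $\mathbb E\sum_k\sqrt{t_k-t_{k-1}}\le Cl^{1/4}\sqrt D$ for each of the two legs. Every arc of the route represents one interval $[t_{k-1},t_k]$, or the two intervals adjacent to $z$. Subadditivity of the square root gives $\mathbb ES\le Cl^{1/4}\sqrt D$. The cheapest route costs no more than this average.

\section{Proof of Proposition~\ref{prp:II}}\label{app:II}
Transposition exchanges headings and sensors. It preserves lengths and sizes, because $\gamma^T$ has body velocity $-\gamma\Omega$, whose derivative is $-\gamma\Omega'$. We may thus assume $h_i=h$. Write $d=d(v,r)$, and let
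\[
X=\{x\in\unit^3\mid e_i^Tx\le\cos\psi_i,\ \forall i\}.
\]
The map $R\mapsto R^Th$ does not increase length. Hence $X$ contains a shortest path $\beta$ from $v^Th$ to $r^Th$, of length at most $d$.

\emph{Step 1: boundary pieces.} Let $\mathcal P$ be the intersection of the half-spaces $e_i^Tx\le\cos\psi_i$ with a tetrahedron containing the unit ball, so that $X=\unit^3\cap\mathcal P$. Consider the distinct planes $\Pi_i=\{e_i^Tx=\cos\psi_i\}$. If $\mathcal P\cap\Pi_i$ is a polygon with $k$ edges, then $X\cap\Pi_i$ is a circle minus $k$ open arcs and has at most $k$ components. Otherwise it has at most two points.

If $\mathcal P$ is three-dimensional and $f$ of these planes carry facets, Euler's formula bounds the number of edge--facet incidences by $6(f+4)-12$. The total number of components is then at most $6f+12+2(l-f)\le6l+12$. If $\mathcal P$ has lower dimension, at most one plane carries a polygon, and the total is at most $3l+4$. Cut each circle at two opposite points. This covers the set of points of $X$ with an active constraint by $m\le8l+12$ closed pieces, each a point or an arc of at most a half circle.

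\emph{Step 2: circular arcs.} Follow $\beta$ until it meets an unused piece. Move along this piece to the last point of $\beta$ that belongs to it, mark the piece as used, and continue along $\beta$. An arc of at most a half circle is at most $\pi/2$ times as long as its chord, so the new path has length at most $\pi d/2$.

No constraint is active in the interior of a retained portion of $\beta$. That portion is locally shortest on the sphere and injective, so it is a great-circle arc of length at most $2\pi$. The new path thus consists of at most $2m+1$ circular arcs.

\emph{Step 3: lifting.} Write one such arc as $x(s)=\exp(s\phi\hat u)x_0$, $u\in\unit^3$, and let $R_0^Th=x_0$. With $\chi=\phi\,u^Tx_0$, define
\[
\gamma(s)=\exp(s\chi\hat h)\,R_0\exp(-s\phi\hat u).
\]
Then $\gamma^Th=x$ and $\Omega=\chi x-\phi u$. Hence $\|\Omega\|=|\phi|\|u\times x\|$ is the length of the arc, and $\|\Omega'\|=|\chi|\|\Omega\|$. On a boundary piece, $\|\Omega\|$ and $|\chi|$ are at most $\pi$. On a great circle, $\|\Omega\|\le2\pi$ and $\chi=0$. In both cases the size is at most $1+2\pi$ times the length.

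Lift the arcs in order, starting from $v$. The final attitude $R_1$ satisfies $R_1^Th=r^Th$ and $D(R_1,r)\le(1+\pi/2)d$. A rotation about $h$ by this angle is admissible and reaches $r$. Therefore $N\le2m+2\le42l$, and
\[
L\le(1+2\pi)\tfrac\pi2d+(1+\pi)(1+\tfrac\pi2)d\le23d.
\]

\section{Proof of Proposition~\ref{prp:III}}\label{app:III}
Write $d=d(v,r)$, and lift a shortest path in $\F$ to a path $\beta$ in $\unit^4$ of length $d/2$. The constraints read $g_i(q)\le0$, with $g_i$ quadratic. Fix $\eta>0$.

\emph{Step 1: covering.} Let $q(y)$, $y\in\real^3$, be the inverse stereographic projection from a pole outside $\beta$. The polynomials
\[
p_i(y)=(1+\|y\|^2)^2\,\bigl(g_i(q(y))-\eta\bigr)
\]
have degree at most four and are negative along the projected path. A small change of their coefficients changes $p_i/(1+\|y\|^2)^2$ by a uniformly small amount. We may thus assume that their zero sets are in general position, that they remain negative along the path, and that $p_i(y)\le0$ implies $g_i(q(y))\le2\eta$.

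The projected path lies in one component of the complement of these zero sets, and every $p_i$ is negative there. Apply (F1) to this component, map the cells back to $\unit^4$, and take closures. This covers $\beta$ by at most $C_\epsilon l^{2+\epsilon}$ compact sets $K_j\subset\{g_i\le2\eta,\ \forall i\}$. Their complexity is bounded by an absolute constant, by the Tarski--Seidenberg theorem. By (F2), each $K_j$ is a union of at most $C$ compact quasi-convex pieces.

\emph{Step 2: chaining.} Among the pieces containing the current point of $\beta$, choose one whose last visit by $\beta$ is latest, and advance to that last visit. The cover is finite and closed, so this advances strictly until the end is reached. No piece is chosen twice. We obtain points $q_0,\dots,q_M$ in order along $\beta$, including its endpoints, with consecutive points in a common piece and
\[
M\le C_\epsilon l^{2+\epsilon},\qquad\sum_k\|q_k-q_{k-1}\|\le d/2.
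\]

\emph{Step 3: arcs.} By quasi-convexity, $q_{k-1}$ and $q_k$ are connected within the intersection of some $K_j$ with the closed Euclidean ball of radius $\rho_k=C\|q_k-q_{k-1}\|$ about $q_{k-1}$. Rescale this intersection to the unit ball, apply (F3), and scale back. It is thereby covered by at most $C$ images of closed cubes, under maps whose derivatives are bounded by $C\rho_k$ and are $C\rho_k$-Lipschitz.

By connectedness, a chain of distinct images, each meeting the next, joins $q_{k-1}$ to $q_k$. Straight segments in the cubes give at most $C$ consecutive curves with $\|q'\|,\|q''\|\le C\rho_k$ a.e. Since $\rho_k\le C$, their sizes are at most $C\rho_k$ by \eqref{eq:quat}. In total there are at most $C_\epsilon l^{2+\epsilon}$ curves, their derivative bounds sum to at most $Cd$, and all of them satisfy $g_i\le2\eta$.

\emph{Step 4: limit.} None of these bounds depends on $\eta$. Let $\eta\to0$ along a subsequence on which the number of curves is fixed and their individual derivative bounds converge. By the Arzel\`a--Ascoli theorem, a further subsequence converges in $C^1$. The limit curves are consecutive, join $v$ to $r$, satisfy $g_i\le0$, and obey the limiting derivative bounds. They form the required route.

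\section{Proof of Theorem~\ref{trm:main}, Point 4}\label{app:lower}
Each construction has an even parameter $n\ge4$ and a scale $s>0$, which is taken small after $n$ is fixed. Let $R_0=I$, and define the planar coordinates
\[
x=(R_{13},R_{12})/s,\qquad y=(R_{23},-R_{21})/s.
\]
To \emph{place a disc} with center $b$ and radius $\rho$ in the $x$-plane is to impose the cone with
\[
h=[1~0~0]^T,\quad e=[\sqrt{1-s^2\|b\|^2},\ sb_2,\ sb_1]^T,\quad\psi=s\rho.
\]
For bounded $x$ and $R_{11}>0$, we have $\angle(h,Re)/s=\|x-b\|+o(1)$ uniformly as $s\to0$. Discs in the $y$-plane are placed likewise, with $h=[0~1~0]^T$ and $e=[-sb_2,\sqrt{1-s^2\|b\|^2},sb_1]^T$. Along a motion from $I$, the entry $R_{11}$ stays positive while $x$ stays bounded, and the same holds for $R_{22}$ and $y$. When both are bounded, orthogonality of the first two rows of $R$ gives
\begin{equation}\label{eq:couple}
y_2=x_2+O(s).
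\end{equation}
Conversely, the attitude $\Phi(k_1,k_2,k_3)$ with rotation vector $s[-k_2,\,k_1,\,-k_3]^T$ has $x=(k_1,k_3)+O(s)$ and $y=(k_2,k_3)+O(s)$. The map $\Phi$ is $s$-Lipschitz.

Call a time interval a \emph{turn} if $x(t)$ deviates somewhere on it by at least $0.03$ from the affine interpolant of its end values. A motion from rest of duration at most $1$ has $\|\omega\|\le\bar a$. By \eqref{eq:sys} it has $\|\ddot x\|\le M/s$, where $M$ depends only on $J$ and $\tau_{\max}$. The deviation on an interval of length $t$ is at most $Mt^2/(8s)$, so a turn lasts at least $\sqrt{0.24s/M}$.

Suppose that every admissible motion from $I$ to $r$ has $K$ turns with disjoint interiors, and that $d(I,r)\le CKs$. Then, for small $s$,
\begin{equation}\label{eq:turns}
T^*\ge\min\{1,K\sqrt{0.24s/M}\}\ge c\sqrt{K\,d(I,r)/M}.
\end{equation}
We construct examples with $K\ge cl^{1/2}$, $K\ge cl$, and $K\ge cl^2$, taking $n$ as large as $l$ permits. These give \eqref{eq:lower}. For the finitely many $l$ that do not permit $n=4$, use one cone and $T^*\ge2\sqrt{d/\bar a}$.

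\emph{Class I.} Take the triangular lattice with unit spacing, with the origin at the center of a triangle and one lattice direction along the first axis. There is an integer $H$ such that every segment of length $H$ passes within $0.44$ of the lattice. This is the finite horizon property of the Lorentz gas \cite{machta}. If it failed, translation and compactness would give a full line at distance at least $0.44$ from the lattice. But a line is either dense modulo the lattice or parallel to lattice rows spaced at most $\sqrt3/2$ apart, and $\sqrt3/4<0.44$.

Place discs of radius $0.48$ in the $x$-plane at the $O(n^2)$ lattice points of norm at most $nH+2$, and let $r=\Phi(nH+1,0,0)$. Triangle centers are at distance $1/\sqrt3$ from the lattice. For small $s$, condition \eqref{eq:old} therefore holds with $\zeta=0.01s$, and $\theta(I),\theta(r)\ge\zeta$. Proposition~\ref{prp:I} gives $d(I,r)\le Cns$.

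Let $t_k$ be the first time at which $\|x\|=kH$, for $0\le k\le n$. The chord from $x(t_{k-1})$ to $x(t_k)$ passes within $0.44$ of a disc center, whereas $x(t)$ stays at distance at least $0.47$ from it. This gives $K=n$ turns.

\emph{Corridors.} Let $f$ be piecewise linear with slopes $\pm1$ on $[0,m]$, $m\ge1$, with $f(0)=0$. Let $\mathcal G$ be its graph, and extend $f$ by constants outside $[0,m]$. Choose a maximal $\frac1{32}$-separated subset of the set of points at distance exactly $\frac18$ from $\mathcal G$. Place discs of radius $\frac1{16}$ at these points. By an area count there are $O(m)$ discs.

For small $s$, all points within $\frac1{32}$ of $\mathcal G$ are allowed, and all points at distance $\frac18$ are forbidden. An admissible motion from the origin thus remains within $\frac18$ of $\mathcal G$. In particular, it stays bounded and satisfies $|x_2-f(x_1)|\le\sqrt2/8<0.18$. The same construction applies in the $y$-plane.

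\emph{Class II.} Let $f$ zigzag on $[0,5n]$, with $f(5k)=0$ for even $k$ and $f(5k)=5$ for odd $k$. Place its corridor in the $x$-plane, and let $r=\Phi(5n,0,0)$. This uses $O(n)$ cones with one heading. The path $\Phi(k_1,0,f(k_1))$ is admissible, so $d(I,r)\le Cns$.

Let $t_k$ be the first time at which $x_1=5k$, for $0\le k<n$. The values $x_2(t_k)$ are alternately within $0.18$ of $0$ and of $5$. Each interval $[t_{2j},t_{2j+2}]$ is therefore a turn, and $K=n/2-1$.

\emph{Class III.} We couple two corridors as in the mountain climbing problem \cite{goodman}. Keep $f$, $r$, and $t_k$ from Class II. Let $g$ be the piecewise linear function on $[0,2n+5]$ with $g(0)=0$, $g(2n+5)=5$, and
\[
g(2j+2)=2,\quad g(2j+3)=3,\quad0\le j\le n.
\]
Add its corridor in the $y$-plane. There are still $O(n)$ cones, now with two headings.

To reach $r$, traverse the $n$ monotone sections of $f$ in order. On each, let $k_2$ sweep $[0,2n+5]$, forward if $f$ increases and backward otherwise. Set $k_3=g(k_2)$, and determine $k_1$ in that section from $f(k_1)=k_3$. This path is continuous and has length $\sqrt3\,n(2n+5)$. Its image under $\Phi$ is admissible, so $d(I,r)\le Cn^2s$.

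By \eqref{eq:couple}, every admissible motion from $I$ satisfies
\[
|x_2-f(x_1)|\le0.2,\qquad|x_2-g(y_1)|\le0.2.
\]
Hence $y_1(t_k)<1$ for even $k$, and $y_1(t_k)>2n+4$ for odd $k$. On each of the $n-1$ intervals $[t_k,t_{k+1}]$, the coordinate $y_1$ must therefore visit $2,3,\dots,2n+2$ in this order or in the reverse order. At these visits $x_2$ is alternately within $0.2$ of $2$ and of $3$, which gives $n$ turns. Thus $K=n(n-1)$, and \eqref{eq:turns} completes the proof.

\end{document}
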